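\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\im}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf Episodic Logit-Q Dynamics with Private Step Sizes:\\ When Efficient Learning in Stochastic Teams Collapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic logit-Q dynamics in irreducible identical-interest stochastic games when the agents share the model and the episodes but update their value estimates with private deterministic step sizes. Consider the average value update with classical log-linear play, low temperature and long episodes. We show that its near-efficiency guarantee holds in every such game if and only if the step sizes resynchronize, i.e., their running sums agree arbitrarily well over arbitrarily long windows. Otherwise, there is a game in which every stationary equilibrium pays almost the highest reward, yet the estimates never converge and infinitely many episodes pay almost the lowest. This failure occurs under every way of playing the stage games that respects iterated strict dominance. If one agent's step sizes are at most a fixed fraction of another's, however close to one, the collapse can be permanent, and the estimates can trace approximate orbits of any prescribed Lipschitz vector field away from its zeros. The games depend on the mismatch and can have many actions. The key step shows that a team can turn small disagreements about continuation values into an arbitrary continuous loss.
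\end{abstract}

\section{INTRODUCTION}

Stochastic games (SGs), which go back to Shapley \cite{Shapley}, are the standard model of multi-agent reinforcement learning. Identical-interest SGs, or stochastic teams, are the natural case for control applications. Their equilibria can differ widely in value, so the central question is whether agents who adapt independently reach an \textit{efficient} one. In repeated games, log-linear learning answers it positively \cite{Blume,MS}.

The \textit{auxiliary stage game} framework carries such results over to SGs. Each agent adds an estimated continuation value to the immediate reward, learns to play the resulting normal-form game, and revises its estimate from the play it observes. Unlu and Sayin \cite{US} combined this framework with log-linear learning. They showed that, if estimates are revised only between long episodes, the resulting \textit{logit-Q} dynamics approach the efficient value. Their agents all run the same recursion and hence hold the same estimate at all times. This is what makes each stage game a team game. Independently designed agents have no reason to use the same step sizes, and with different ones they disagree whenever the estimates move.

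In this paper, we determine exactly when the guarantee of \cite{US} for the average value update survives private step sizes. It holds in all irreducible teams if and only if the step sizes \textit{resynchronize}. Constant step sizes $1$ and $0.99$ do not, nor do $1/(t+1)$ and $0.99/(t+1)$. For either pair and any positive discount factor, we construct a three-state team with rewards in $[0,1]$ in which every stationary equilibrium pays at least $1-\epsilon$. Starting from identical estimates, the agents nevertheless earn at most $\epsilon$ in every episode after the first. This happens with high probability under log-linear play with low temperature and long episodes. It also happens under every selection of Nash or correlated equilibria of the stage games. With more states, the estimates can imitate any Lipschitz flow away from its rest points.

There are two difficulties: $i)$ the disagreement is small, while the interest in efficiency is common and large, and $ii)$ the disagreement decays unless the estimates keep moving. We resolve the first with a contest for control. Each agent thinks that its own estimate should guide a joint decision, and is willing to spend a little of the common reward to outbid the others. The bids then escalate to any level we prescribe. We resolve the second by choosing these levels so that the resulting losses keep the estimates rotating.

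The closest convergence results use common step sizes. This is so for the logit-Q dynamics without episodes in \cite{DUS}, the finite-horizon selection framework in \cite{Zhang}, and fictitious play in teams in \cite{BL,SZO}. Different step sizes are known to be harmless in zero-sum SGs with a small discount factor \cite{SC,Arslantas}. They can also be tolerated for convergence to some equilibrium when values are learned faster than strategies \cite{Maheshwari}, which reverses the order used here. Cycles of value iteration are known in general-sum SGs \cite{ZGL}, where the rewards themselves conflict. The effect of \textit{exogenous} payoff errors on log-linear learning is studied in \cite{COP,BBM}, whereas our errors are created and sustained by learning. Our contest borrows the quadratic scoring rule \cite{Brier}, the unraveling of the traveler's dilemma \cite{Basu}, and the idea of virtual implementation by iterated dominance \cite{AM}. That disagreement makes control valuable is a theme of \cite{VdS}. Embeddings of arbitrary dynamics are known for competing species \cite{Smale} and for replicator dynamics in general matrix games \cite{AFP}.

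Sections \ref{sec:model} and \ref{sec:dynamics} define the games and the dynamics. Section \ref{sec:result} states the results and Section \ref{sec:proof} proves them. Section \ref{sec:example} works out a small example, and Section \ref{sec:conclusion} concludes. Two lemmas are proved in the appendices.

\section{STOCHASTIC TEAMS AND THEIR STAGE GAMES}\label{sec:model}

A \textit{team} has $n\geq2$ agents, a finite state set $S$, a finite set of action profiles $A=\prod_iA^i$, a common reward $r:S\times A\to\R$, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. We fix $n$ and $\gamma$ throughout. A team is \textit{irreducible} if $p(s'|s,a)>0$ for all $(s,a,s')$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For $v\in\R^S$, let
\[
Q[v](s,a):=r(s,a)+\gamma\sum\nolimits_{s'}p(s'|s,a)v(s').
\]
The efficient value $v_*$ is the unique solution of $v_*(s)=\max_aQ[v_*](s,a)$. A \textit{stationary equilibrium} is a profile $\pi$ of stationary mixed strategies from which no agent gains by deviating at any initial state. If $v_\pi$ is its value, then $\pi(s)$ is a Nash equilibrium of the game with common payoff $Q[v_\pi](s,\cdot)$.

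Given private estimates $\bv=(v^1,\ldots,v^n)$, the \textit{stage game} at $s$ gives agent $i$ the payoff $Q[v^i](s,\cdot)$. Fix $\zeta>0$ and set $A^i_0=A^i$. We obtain $A^i_{k+1}$ from $A^i_k$ by deleting each action that some action in $A^i$ beats by at least $\zeta$ against all of $A^{-i}_k$. We denote the product of the terminal sets by $R_\zeta(s,\bv)$ and say that its elements \textit{survive}. A best response to a profile in $A_k^{-i}$ lies in $A^i_{k+1}$, so $R_\zeta$ is nonempty. It can only shrink when $\zeta$ decreases.

\section{EPISODIC LOGIT-Q LEARNING WITH PRIVATE STEP SIZES}\label{sec:dynamics}

Play is divided into episodes $t=0,1,\ldots$ of lengths $L_t$. During episode $t$, agent $i$ holds a fixed estimate $v^i_t$. We take $v^i_0=0$ unless stated otherwise. The play at state $s$ is summarized by a distribution $\eta_t(s,\cdot)$ on $A$, and then
\begin{equation}\label{eq:update}
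v^i_{t+1}(s)=(1-\beta^i_t)v^i_t(s)+\beta^i_t\sum_a\eta_t(s,a)Q[v^i_t](s,a).
\end{equation}
The step sizes $\beta^i_t\in[0,1]$ are deterministic and satisfy $\sum_t\beta^i_t=\infty$. A zero step size is a skipped update.

In the \textit{logit-Q dynamics}, the agents remember the latest profile $a$ played at each state. On a visit to $s$, a revising agent $i$ picks $b\in A^i$ with probability proportional to $\exp(Q[v^i_t](s,b,a^{-i})/\tau)$, and the others repeat their actions. In the \textit{classical} version, one uniformly chosen agent revises. In the \textit{independent} version, each agent revises independently with a fixed probability $\omega\in(0,1)$. The \textit{average} update takes $\eta_t(s,\cdot)$ to be the empirical frequency at $s$ during the episode. The \textit{frequent} update takes it uniform on the most frequent profiles. If $s$ is not visited, both use the remembered profile. The dynamics of \cite{US} are the case $\beta^i_t\equiv1$.

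Our negative results use only one property of the play. We call it \textit{$\zeta$-admissible} if
\[
\eta_t\big(s,R_\zeta(s,\bv_t)\big)\geq1-\zeta\quad\text{for all }t\text{ and }s.
\]
Nash and correlated equilibria put no mass on iteratively strictly dominated actions, so any selection of them is $\zeta$-admissible for every $\zeta$. The next lemma, proved in Appendix \ref{app:logit}, covers log-linear play. Let $\mu_s(\bv)$ be the stationary distribution of the log-linear chain at $s$.

\begin{lemma}\label{lem:logit}
Fix an irreducible team and either version of the dynamics. Let $V=\{v:\|v\|\leq B\}$ contain the initial estimates, with $B\geq\|r\|/(1-\gamma)$, so that it contains all later ones.
\begin{itemize}
\item[$(i)$] For each $\tau>0$, the map $\mu_s$ is Lipschitz on $V^n$. If $L_t/\log t\to\infty$, then the empirical frequency at $s$ in episode $t$ is $\mu_s(\bv_t)+o(1)$ almost surely.
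\item[$(ii)$] For each $\zeta>0$, all sufficiently small $\tau$, and each $\epsilon>0$, there is $L$ with the following property. If $L_t\geq L\log(t+2)$ for all $t$, then under either update the play is $\zeta$-admissible with probability at least $1-\epsilon$.
\end{itemize}
\end{lemma}

\section{MAIN RESULTS}\label{sec:result}

For a finite interval $I$ of episodes, define
\[
\mathrm{len}(I):=\sum_{t\in I}\beta^1_t,\qquad
\mathrm{drift}(I):=\max_{i,J}\Big|\sum_{t\in J}(\beta^i_t-\beta^1_t)\Big|,
\]
where $J$ ranges over the subintervals of $I$. The step sizes \textit{resynchronize} if, for all $H,\kappa>0$, some interval has $\mathrm{len}(I)\geq H$ and $\mathrm{drift}(I)\leq\kappa$. This does not depend on which agent is labeled $1$. Such intervals then exist arbitrarily late, since we can remove the beginning of a longer one.

For example, if the ratios $\beta^i_t/\beta^1_t$ converge, the condition says that all limits equal $1$. Unit step sizes fail it if one agent skips every hundredth update. Step sizes in $\{0,1\}$ drawn in advance by independent fair coins satisfy it almost surely.

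Fix $\epsilon\in(0,1/2)$. We call a team \textit{$\epsilon$-benign} if it is irreducible, its rewards lie in $[0,1]$, and every stationary equilibrium pays at least $1-\epsilon$ at every stage. Equilibrium selection is thus not an issue in such a team. Episode $t$ \textit{collapses} if $\sum_a\eta_t(s,a)r(s,a)\leq\epsilon$ at every state $s$.

\begin{theorem}\label{thm:dichotomy}
\begin{itemize}
\item[$(i)$] Suppose that the step sizes resynchronize. Every irreducible team has a $\tau_0>0$ such that, if $\tau<\tau_0$ and $L_t/\log t\to\infty$, the classical logit-Q dynamics with the average update satisfy
\begin{equation}\label{eq:guarantee}
\limsup_{t\to\infty}\|v^i_t-v_*\|\leq\frac{\tau\log|A|}{1-\gamma}\quad\forall i
\end{equation}
almost surely, from arbitrary private initial estimates.
\item[$(ii)$] Suppose that they do not resynchronize. Then there are an $\epsilon$-benign team with five states and constants $\zeta,e_0>0$ such that, under any $\zeta$-admissible play, infinitely many episodes collapse and $\limsup_t\|v^1_t-v\|\geq e_0$ for every $v\in\R^S$.
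\end{itemize}
\end{theorem}

By Lemma \ref{lem:logit}, part $(ii)$ applies with high probability to logit-Q with small $\tau$ and long episodes. Since $e_0$ does not depend on $\tau$, the bound \eqref{eq:guarantee} then fails. Hence resynchronization is \textit{necessary and sufficient} for the conclusion of part $(i)$.

More can be said when one agent is always slower than another. For $S=\{0,\ldots,d\}$ and $v\in\R^S$, write $\tilde v:=(v(s)-v(0))_{s=1}^d\in\R^d$.

\begin{theorem}\label{thm:anything}
Suppose that $\beta^1_0>0$ and $\beta^2_t\leq\rho\beta^1_t$ for all $t$, where $\rho<1$.
\begin{itemize}
\item[$(i)$] Let $X:\R^d\to\R^d$ be bounded and Lipschitz, let $N$ be a compact set containing no zero of $X$, and let $y_0\in N$. There are an $\epsilon$-benign team with $d+1$ states and constants $\zeta,\lambda>0$ and $h\in(0,\epsilon]$ such that the following holds under any $\zeta$-admissible play. Put $y_t:=y_0+\tilde v^2_t/\lambda$. Whenever $y_0,\ldots,y_t\in N$, we have
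\begin{equation}\label{eq:euler}
y_{t+1}=y_t+h\beta^2_t\big(X(y_t)+e_t\big),\quad|e_t|\leq\epsilon,
\end{equation}
and episode $t+1$ collapses.
\item[$(ii)$] There are an $\epsilon$-benign team with three states and $\zeta>0$ such that, under any $\zeta$-admissible play, every episode $t\geq1$ collapses and $v^2_t$ does not converge.
\end{itemize}
\end{theorem}

The negative results rest on a statement about stage games alone. If all estimates agree up to additive constants, the maximizer of the common payoff survives, so dominance cannot force a loss. Subject to this restriction, it can force any continuous loss.

\begin{theorem}\label{thm:implement}
Let $S=\{0,\ldots,d\}$ with $d\geq1$, let $p_0$ be a positive stochastic matrix on $S$, and let $r_0\in\R^S$ and $B,\epsilon'>0$. Let $f:(\R^d)^n\to[0,\bar f]^S$ be continuous, with $\bar f\leq1$ and $f(y,\ldots,y)=0$ for all $y$. Then there are an irreducible team on $S$ and $\zeta>0$ such that
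\begin{itemize}
\item[$(i)$] for all $(s,a)$, we have $\|p(\cdot|s,a)-p_0(\cdot|s)\|_1\leq\epsilon'$ and $r_0(s)-\bar f-\epsilon'\leq r(s,a)\leq r_0(s)+\epsilon'$;
\item[$(ii)$] if $\|v^i\|\leq B$ for all $i$, then every $a\in R_\zeta(s,\bv)$ satisfies
\[
\big|r(s,a)-r_0(s)+f_s(\tilde v^1,\ldots,\tilde v^n)\big|\leq\epsilon'.
\]
\end{itemize}
\end{theorem}

\section{PROOFS OF THEOREMS \ref{thm:dichotomy}, \ref{thm:anything} \& \ref{thm:implement}}\label{sec:proof}

We first prove Theorem \ref{thm:implement}. It turns \eqref{eq:update} into a linear system with a feedback law of our choice, and two choices of that law give the negative results. We treat sufficiency last. Auxiliary constants are local to each subsection.

\subsection{Proof of Theorem \ref{thm:implement}}

Let $Y\subset\R^d$ be a closed ball, of diameter $D$, containing $\tilde v$ whenever $\|v\|\leq B$. Put $\epsilon_1=\epsilon'/3$. Choose $\delta>0$ such that moving each argument within $Y$ by at most $4\delta$ changes every $f_s$ by at most $\epsilon_1$. Let $Z\subset Y$ be a finite $\delta/2$-net of $Y$, and put $\theta=\delta^2/(8n^2D^2)$.

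An action $a^i=(z^i,\ell^i)$ consists of a \textit{report} $z^i\in Z$ and a \textit{bid} $\ell^i\in[0,\bar f]$ that is a multiple of $1/m$. At state $s$, the capped bid is $\hat\ell^i=\min\{\ell^i,f_s(z^1,\ldots,z^n)\}$. With $\psi(u)=(\mathrm{sign}(u)+u)/2$, define the weights
\[
w_j=1+\theta\sum\nolimits_{k:\,|z^k-z^j|\geq2\delta}\psi(\hat\ell^j-\hat\ell^k).
\]
They satisfy $|w_j-1|\leq n\theta$, and $\sum_jw_j=n$ because $\psi$ is odd. Bidding costs the team $C(\ell)=\max_j\ell^j+\frac1m\sum_j\ell^j$. We set
\begin{align*}
r(s,a)&=r_0(s)-C(\ell)-\alpha\sum\nolimits_jw_j|z^j|^2,\\
p(s'|s,a)&=p_0(s'|s)+\frac{2\alpha}{\gamma}\sum\nolimits_jw_jz^j(s'),\quad s'\geq1,
\end{align*}
and give the remaining probability to state $0$.

Take $\alpha>0$ so small that $p$ is positive and within $\epsilon'$ of $p_0$ in $\|\cdot\|_1$, and that the last term of $r$ is at most $\epsilon_1$ in absolute value. This choice does not depend on $m$. Put $W=8\alpha\theta\delta^2$, take an integer $m\geq\max\{1,6/W,(n+1)/\epsilon_1\}$, and let $\zeta=\min\{\alpha\delta^2/2,1/m^2\}$. Then $(i)$ holds.

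For $(ii)$, write $y^i=\tilde v^i$ and $f^*=f_s(y^1,\ldots,y^n)$. Completing the square and using $\sum_jw_j=n$, we find that, up to a term independent of $a$,
\begin{equation}\label{eq:square}
Q[v^i](s,a)=-C(\ell)-\alpha\sum\nolimits_jw_j|z^j-y^i|^2.
\end{equation}
We use three times that no surviving action can be beaten by $\zeta$ against all surviving profiles of the others.

\textit{Reports are accurate.} Replacing the weights by $1$ changes the sum in \eqref{eq:square} by at most $n^2\theta D^2=\delta^2/8$. If $|z^i-y^i|>\delta$, then switching to a report within $\delta/2$ of $y^i$ gains at least $\alpha(\delta^2-\delta^2/4-\delta^2/4)\geq\zeta$. Thus surviving reports satisfy $|z^i-y^i|\leq\delta$, and the cap they produce is within $\epsilon_1$ of $f^*$.

\textit{Bids are not too high.} Suppose a surviving action has $\ell^i\geq f^*+\epsilon_1+1/m$. Lowering the bid by $1/m$ changes no capped bid and saves at least $1/m^2\geq\zeta$, a contradiction.

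\textit{Bids are not too low.} Let $(z^i,\ell)$ have the lowest bid among the surviving actions of all agents, and suppose that $\ell\leq f^*-\epsilon_1-1/m$. Then $f^*>\epsilon_1$. Since $f(y^i,\ldots,y^i)=0$, some agent $k$ has $|y^k-y^i|>4\delta$.

Let agent $i$ raise its bid by $1/m$ against any surviving profile of the others. Neither the old nor the new bid exceeds the cap. Each agent $j$ with $|z^j-z^i|\geq2\delta$ therefore loses weight $\theta\Delta_j$ to agent $i$, where
\[
\Delta_j=\psi(\ell+1/m-\hat\ell^j)-\psi(\ell-\hat\ell^j)\geq1/(2m).
\]
The last term of \eqref{eq:square} increases by
\[
\alpha\theta\sum\nolimits_{j:\,|z^j-z^i|\geq2\delta}\Delta_j\big(|z^j-y^i|^2-|z^i-y^i|^2\big).
\]
Every summand is nonnegative, because $|z^j-y^i|\geq\delta\geq|z^i-y^i|$. Agent $k$ appears in the sum and has $|z^k-y^i|\geq3\delta$. Hence the increase is at least $W\Delta_k$.

If some other agent bids above $\ell$, the cost rises by $1/m^2$, while $W\Delta_k\geq3/m^2$. Otherwise $\hat\ell^k=\ell$ and $\Delta_k\geq1/2$. Then the cost rises by at most $2/m$, while $W\Delta_k\geq3/m$. In both cases the net gain is at least $\zeta$, a contradiction.

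All surviving bids are thus within $\epsilon_1+1/m$ of $f^*$. So $|C(\ell)-f^*|\leq2\epsilon_1$, which gives $(ii)$. \hfill$\square$

\subsection{Reduction to a Feedback System}

Put $c:=1-\gamma/2\in(1/2,1)$ and $b^i_t:=c\beta^i_t$. Given $\delta>0$ and $\bx=(x^1,\ldots,x^n)\in(\R^d)^n$, define
\[
g(\bx):=\min\big\{1,\max\nolimits_i|x^i-x^1|/\delta\big\}.
\]

\begin{lemma}\label{lem:reduce}
Let $U:(\R^d)^n\to\R^d$ be bounded and continuous, and let $x_0\in\R^d$ and $\delta,\chi>0$. There are an $\epsilon$-benign team with $d+1$ states and $\zeta,\lambda>0$ such that, under any $\zeta$-admissible play, the points $x^i_t:=x_0+\tilde v^i_t/\lambda$ satisfy
\begin{equation}\label{eq:reduced}
x^i_{t+1}=(1-b^i_t)x^i_t+b^i_t\big(g(\bx_t)U(\bx_t)+\xi^i_t\big)
\end{equation}
with $|\xi^i_t|\leq\chi$, and episode $t$ collapses whenever $g(\bx_t)=1$.
\end{lemma}

\textit{Proof.} Choose $\lambda>0$ with $\lambda(|x_0|+\sup|U|)\leq\epsilon/8$. Extend $x_0$ and $U$ by a zero coordinate for state $0$. Apply Theorem \ref{thm:implement} with $B=1/(1-\gamma)$, $\bar f=1-7\epsilon/8$, $\epsilon'\leq\epsilon/8$, and
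\begin{align*}
p_0(s'|s)&=\tfrac12\mathbf{1}\{s'=s\}+\tfrac1{2(d+1)},\\
r_0(s)&=1-\epsilon/2-c\lambda x_0(s),\\
f_s(y^1,\ldots,y^n)&=g(\bx)\big(1-\epsilon-c\lambda U_s(\bx)\big),
\end{align*}
where $x^i=x_0+y^i/\lambda$. Decrease $\zeta$ so that $\zeta\leq\epsilon'$.

The rewards lie in $[0,1]$, so all estimates and policy values have norm at most $B$. A stationary equilibrium $\pi$ uses only profiles that survive when all estimates equal $v_\pi$. These pay at least $r_0(s)-\epsilon'\geq1-\epsilon$, so the team is $\epsilon$-benign. If $g(\bx_t)=1$, surviving profiles pay at most $3\epsilon/4$, so the episode collapses.

Finally, the sum in \eqref{eq:update} is within $(2+B)\epsilon'$ of $r_0(s)-f_s+\gamma\sum_{s'}p_0(s'|s)v^i_t(s')$. Subtracting the same expression at state $0$ leaves $c\lambda(gU_s-x_0(s))+\frac\gamma2\tilde v^i_t(s)$. This gives \eqref{eq:reduced} with $|\xi^i_t|\leq2\sqrt d\,(2+B)\epsilon'/(c\lambda)$, which is at most $\chi$ for small $\epsilon'$. \hfill$\square$

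\subsection{Proof of Theorem \ref{thm:anything}}

We let the slow agent follow $X$ and show that the fast agent stays ahead of it. Let $M$ bound both $|X|$ and its Lipschitz constant, and let $m_0=\min_N|X|>0$. Choose $k\in(0,\epsilon]$, and then $\chi\leq k\min\{\epsilon,M/2\}$, so small that
\[
(1-\rho)km_0^2-2\chi M-4k^2M^3\geq\bar J:=(1-\rho)km_0^2/2.
\]
Apply Lemma \ref{lem:reduce} with $x_0=-kX(y_0)$, $\delta=b^1_0\bar J/M$, and a bounded continuous $U$ such that
\[
U(\bx)=x^2+kX(y)\quad\text{whenever }y:=y_0+x^2-x_0\in N.
\]

The input $g(\bx_t)U(\bx_t)$ equals $x^2_t+kX(y_t)$ at $t=0$, where both vanish. It also does so whenever $g(\bx_t)=1$ and $y_t\in N$. At such times, \eqref{eq:reduced} gives \eqref{eq:euler} with $h=ck$, and $D_t:=x^1_t-x^2_t$ obeys
\[
D_{t+1}=(1-b^1_t)D_t+(b^1_t-b^2_t)kX(y_t)+b^1_t\xi^1_t-b^2_t\xi^2_t.
\]
Since $D_0=0$, we have $|D_{t+1}|\leq2kM$ and $|y_{t+1}-y_t|\leq2kMb^1_t$ as long as this recursion holds. The lead $J_t:=D_t\cdot X(y_t)$ then satisfies
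\[
J_{t+1}\geq D_{t+1}\cdot X(y_t)-4k^2M^3b^1_t\geq(1-b^1_t)J_t+b^1_t\bar J.
\]
Thus $J_1\geq b^1_0\bar J$, and later steps preserve this bound. It implies $|D_{t+1}|\geq\delta$ and $g(\bx_{t+1})=1$. Induction on $t$ proves $(i)$.

For $(ii)$, identify $\R^2$ with $\mathbb{C}$. Take $N=\{1/2\leq|y|\leq3/2\}$, $y_0=1$, and $X(y)=(\im+1-|y|)y$ on $N$. We may assume that $\epsilon$ is small. Writing $h_t=h\beta^2_t\leq\epsilon$, we get from \eqref{eq:euler} that
\[
|y_{t+1}|^2=|y_t|^2+2h_t(1-|y_t|)|y_t|^2+O(\epsilon h_t).
\]
The modulus changes by $O(\epsilon)$ per step, and it moves toward $1$ whenever $\big||y_t|-1\big|\geq1/4$. So $y_t$ never leaves $N$. Its argument advances by $h_t(1+O(\epsilon))$ and $\sum_th_t=\infty$, so it rotates forever. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:dichotomy}-$(ii)$}

In general the agents may take turns being faster, and their estimates may coincide repeatedly. The next lemma provides a feedback law that still exploits the mismatch. It is proved in Appendix \ref{app:osc}.

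\begin{lemma}\label{lem:osc}
Suppose that every interval with $\mathrm{len}(I)\geq H$ has $\mathrm{drift}(I)>\kappa$. For $d=4$, there are a bounded continuous $U$, a point $x_0$, and $\delta,\chi,\delta_0>0$ such that every solution of \eqref{eq:reduced} with $x^i_0=x_0$ has the following properties. We have $g(\bx_t)=1$ infinitely often. The first coordinate of $x^1_t$ is at least $\delta_0/4$ infinitely often and at most $-\delta_0/4$ infinitely often.
\end{lemma}

If the step sizes do not resynchronize, the hypothesis holds for some $H,\kappa>0$. In the team given by Lemma \ref{lem:reduce}, infinitely many episodes then collapse, and $v^1_t(1)-v^1_t(0)$ keeps oscillating by at least $\lambda\delta_0/2$. We can take $e_0=\lambda\delta_0/8$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:dichotomy}-$(i)$}

We show that a neighborhood of $v_*$ traps the estimates, and that one nearly synchronized interval brings them there. By Lemma \ref{lem:logit}, almost surely
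\[
v^i_{t+1}=v^i_t+\beta^i_t\big(\Phi^i(\bv_t)+o(1)\big),
\]
where $\Phi^i(\bv)(s):=\sum_a\mu_s(\bv)(a)Q[v^i](s,a)-v^i(s)$ is bounded and Lipschitz on $V^n$. Put $e_\tau=\tau\log|A|/(1-\gamma)$. When all estimates equal $v$, $\mu_s$ is the Gibbs distribution proportional to $\exp(Q[v](s,\cdot)/\tau)$ \cite{Blume}. Its mean payoff is within $\tau\log|A|$ of the maximum, as used in \cite{US}.

\textit{Trapping.} Let $G(s,a)=v_*(s)-Q[v_*](s,a)\geq0$. If $G\equiv0$, then \eqref{eq:update} contracts to $v_*$ under any play. Otherwise, let $\Gamma$ be the least positive value of $G$ and put $\varrho=\Gamma/(8|A|)$.

Suppose that all $\|v^i-v_*\|\leq\varrho$. Each log-linear transition probability is then within a factor $e^{\pm2\varrho/\tau}$ of its value at $v_*$. By the Markov chain tree formula \cite[Ch.~6, Lemma 3.1]{FW}, the stationary probability of $a$ is proportional to the sum, over spanning trees directed toward $a$, of the product of their $|A|-1$ transition probabilities. Hence, if $G(s,a)>0$,
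\[
\mu_s(\bv)(a)\leq e^{4|A|\varrho/\tau}e^{-\Gamma/\tau}=e^{-\Gamma/(2\tau)}.
\]
Choose $\tau_0$ such that $\tau<\tau_0$ implies $|A|\,\|G\|e^{-\Gamma/(2\tau)}\leq\tau\log|A|$ and $e_\tau\leq\varrho/4$. In this neighborhood,
\begin{align*}
\|v^i_{t+1}-v_*\|\leq{}&\big(1-(1-\gamma)\beta^i_t\big)\|v^i_t-v_*\|\\
&+(1-\gamma)\beta^i_t\big(e_\tau+o(1)\big).
\end{align*}
If the estimates are there at a late enough time, they never leave, and $\sum_t\beta^i_t=\infty$ gives \eqref{eq:guarantee}.

\textit{Entering.} Starting from $\bw_{t_0}=\bv_{t_0}$, consider the synchronized system $w^i_{t+1}=w^i_t+\beta^1_t\Phi^i(\bw_t)$. It stays in $V^n$. Let $\sigma_t=\sum_{l=t_0}^{t-1}\beta^1_l$. All agents evaluate the same distributions, so $\|w^i_t-w^1_t\|\leq2Be^{-(1-\gamma)\sigma_t}$. By the Lipschitz property and the Gibbs bound, for some constant $K$,
\begin{align*}
\|w^1_{t+1}-v_*\|\leq{}&\big(1-(1-\gamma)\beta^1_t\big)\|w^1_t-v_*\|\\
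&+(1-\gamma)\beta^1_t\big(e_\tau+Ke^{-(1-\gamma)\sigma_t}\big).
\end{align*}
Thus there is $H$, independent of $t_0$ and $\bv_{t_0}$, such that all $w^i_t$ are within $\varrho/2$ of $v_*$ once $\sigma_t\geq H$.

Take an interval starting at $t_0$ with length in $[H,H+1]$ and drift at most $\kappa\leq1$. Up to its end, with sums over $t_0\leq l<t$,
\begin{align*}
v^i_t-w^i_t={}&\sum\beta^1_l\big(\Phi^i(\bv_l)-\Phi^i(\bw_l)\big)\\
&+\sum(\beta^i_l-\beta^1_l)\Phi^i(\bv_l)+\sum\beta^i_l\,o(1).
\end{align*}
Each agent's step sizes sum to at most $H+2$ on the interval, so the total variation of $\Phi^i(\bv_l)$ is bounded independently of $t_0$ and $\kappa$. Summation by parts shows that the second sum is $O(\kappa)$. The third tends to zero as $t_0\to\infty$. The discrete Gronwall inequality now gives $\max_i\|v^i_t-w^i_t\|=O(\kappa)+o(1)$. By resynchronization we can take $\kappa$ small and $t_0$ large, making this at most $\varrho/2$. The estimates then enter the trapping neighborhood. \hfill$\square$

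For a fixed team, temperature and initialization, this proof uses only one pair $(H,\kappa)$. A sufficiently small mismatch is therefore harmless once these are fixed, with $\tau<\tau_0$. Our negative results say that no tolerance works for all teams.

\section{NUMERICAL EXAMPLE}\label{sec:example}

The general construction uses many actions, but a cycle already appears in a team that can be solved by hand. Take $S=\{0,1\}$, $\gamma=0.9$, and two agents with actions $\{0,\ldots,4\}$. State $0$ pays $0$. State $1$ pays $8-3k$ at $(k,k)$, pays $-20$ at $(k+1,k)$, and pays $-M$ otherwise. The next state is $1$ with probability $0.95$ after $(k+1,k)$ is played at state $1$, and with probability $0.05$ in all other cases. Each $(k,k)$ defines a stationary equilibrium, and $(0,0)$ is efficient.

Fix any $\tau>0$, use classical logit-Q with the frequent update, and let $y^i=v^i(1)-v^i(0)$. As $M\to\infty$, the chain at state $1$ becomes a birth-death chain on $(0,0),(1,0),(1,1),\ldots,(4,4)$. Agent $1$ makes the moves between $(k,k)$ and $(k+1,k)$, and agent $2$ makes the others. Detailed balance gives
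\[
\frac{\mu_1(k+1,k+1)}{\mu_1(k,k)}=\exp\Big(\frac{0.81(y^1-y^2)-3}{\tau}\Big),
\]
and $\mu_1(k+1,k)<\mu_1(k,k)$ when $y^1\leq8$. So the mode is $(0,0)$ if $0.81(y^1-y^2)<3$, and $(4,4)$ if $0.81(y^1-y^2)>3$. When the mode is $(k,k)$, the update replaces $y^i$ by $(1-\beta^i)y^i+\beta^i(8-3k)$.

With equal step sizes, the mode is always efficient. With $\beta^1\equiv1$ and $\beta^2\equiv1/2$, the pair $(y^1,y^2)$ evolves as
\[
(0,0)\to(8,4)\to(-4,0)\to(8,4)\to\cdots,
\]
since $0.81\cdot4>3$. The mode alternates between the best and the worst of these five equilibria. The inequalities are strict, so by \eqref{eq:conc} below the same cycle lasts forever with high probability, for large finite $M$ and $L_t\geq L\log(t+2)$ with $L$ large.

\section{CONCLUSIONS}\label{sec:conclusion}

We have characterized the private step sizes under which episodic logit-Q with the average update remains near efficient in all irreducible teams. Outside this class, no admissible way of playing the stage games restores the guarantee. A common reward and a common model do not by themselves make the agents behave as a team.

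A remedy must therefore change the update \eqref{eq:update} or give up admissibility, and either suffices. If each agent updates toward $\max_aQ[v^i](s,a)$, as in Team Q-learning \cite{Littman}, it runs its own value iteration. If instead the profile played maximizes $\min_iQ[v^i](s,\cdot)$, then each sum in \eqref{eq:update} is within $\gamma\max_j\|v^j-v_*\|$ of $v_*(s)$, and the estimates converge for all step sizes. Both rules optimize over joint actions. Finding a natural uncoupled rule with the same robustness is left open, as is the extension of our results to dynamics without episodes.

\appendices

\section{PROOF OF LEMMA \ref{lem:logit}}\label{app:logit}

Within an episode, the profiles played at successive visits to $s$ form a Markov chain. Its kernel is smooth in $\bv$, and the entries of its $n$-th power are bounded below on $V^n$ by a positive constant. The tree formula shows that $\mu_s$ is smooth, hence Lipschitz on $V^n$.

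Fix $e>0$. Hoeffding's inequality for uniformly ergodic chains \cite{GO} says that the frequency over the first $k$ visits is within $e$ of $\mu_s(\bv)$, except with probability exponentially small in $k$. The rate is uniform in $\bv$ and the initial profile. State $s$ is visited at least $L_t\min p/2$ times, except with probability exponentially small in $L_t$. A union bound over $k\geq L_t\min p/2$ gives constants $C_1,C_2>0$ such that the empirical frequencies $\hat\mu_{s,t}$ satisfy
\begin{equation}\label{eq:conc}
\Pr\big(\max\nolimits_s\|\hat\mu_{s,t}-\mu_s(\bv_t)\|_1>e\big)\leq C_1e^{-C_2L_t}.
\end{equation}
The Borel--Cantelli lemma proves $(i)$.

For $(ii)$, let $k_0=\sum_i|A^i|$, which bounds the number of elimination rounds. Suppose the agents revise one at a time, in cyclic order, for $k_0$ cycles, and always pick best responses. Then the chain ends in $R_\zeta$. This event has probability at least some $q>0$ independent of $\tau$ and $\bv$. From $R_\zeta$, the chain exits with probability at most $k_0e^{-\zeta/\tau}$ per step, because each deleted action is worse by $\zeta$ than some alternative. Stationarity over $nk_0$ steps yields
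\[
q\,\mu_s(\bv)(A\setminus R_\zeta)\leq nk_0^2e^{-\zeta/\tau}.
\]
For small $\tau$, this mass is below $\frac12\min\{\zeta,1/|A|\}$. Use that number as the accuracy in \eqref{eq:conc}. Outside the exceptional event, the empirical mass of $A\setminus R_\zeta$ is below $\zeta$, and all most frequent profiles lie in $R_\zeta$. The exceptional probabilities sum to at most $C_1\sum_t(t+2)^{-C_2L}$, which is below $\epsilon$ for large $L$. \hfill$\square$

\section{PROOF OF LEMMA \ref{lem:osc}}\label{app:osc}

Write $x=(z,q_1,q_2)\in\mathbb{C}\times\R^2$. The coordinate $z$ will rotate. The \textit{sensors} $q_1,q_2$ take turns decaying without input, which exposes any difference between the step sizes.

We may assume $H\geq1$. Split the episodes into consecutive \textit{blocks} of length in $[H,H+1]$, and group three blocks into a \textit{round}. Put
\[
u^i_t=-\log(1-b^i_t),\qquad\Pi^i(t,t')=\prod\nolimits_{l=t}^{t'-1}(1-b^i_l).
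\]
Then $b^i_t\leq u^i_t\leq b^i_t/(1-c)$. Over a round, $\pi_0\leq\Pi^1\leq1/2$, where $\pi_0:=\exp(-3(H+1)/(1-c))$. Choose $\vartheta\in(0,1/4]$ with $\pi_0e^{1/\tan\vartheta}\geq2$.

We choose the remaining constants in the following order. Step 1 fixes a small $\nu\in(0,1)$ depending only on $c,H,\kappa$, and we put $\delta_0=\pi_0\nu/2$. Step 2 fixes a large integer $K$ with $2^K\nu>4$. We then put $q_*=\pi_0^K\delta_0/8$ and $\delta=\nu\pi_0^Kq_*$. With $\hat z=z^1/\max\{|z^1|,\delta_0\}$, define the bounded Lipschitz map
\[
U(\bx)=\big(e^{\im\vartheta}\hat z,\ (2\,\mathrm{Re}\,\hat z-1)_+,\ (-2\,\mathrm{Re}\,\hat z-1)_+\big).
\]
Let $x_0=(1,1,1)$, which lies in
\[
\Omega:=\{(z,q_1,q_2):\nu/2\leq|z|\leq2,\ q_1\geq q_*,\ q_2\geq q_*\}.
\]

In Steps 1--3 we consider $K$ consecutive rounds of the error-free recursion
\begin{equation}\label{eq:ideal}
x^i_{t+1}=(1-b^i_t)x^i_t+b^i_tg_tU(\bx_t),
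\end{equation}
with $x^1$ initially in $\Omega$. Here $g_t\in[0,1]$ is any sequence such that $\max_i|x^i_t-x^1_t|\leq2\delta$ whenever $g_t<1$. We call such times \textit{calm}. Throughout, $|z^1_t|\leq2$, and both sensors of agent $1$ are at least $\pi_0^Kq_*=\delta/\nu$.

Write $z_t=z^1_t$. While $|z_t|\geq\delta_0$,
\[
z_{t+1}=(1-b^1_t)z_t(1+P_te^{\im\vartheta}),\qquad P_t=\frac{b^1_tg_t}{(1-b^1_t)|z_t|}.
\]
So the argument of $z_t$ advances by $\phi_t=\arg(1+P_te^{\im\vartheta})\in[0,\vartheta]$. For $P\geq0$, the derivative of $\log(1+Pe^{\im\vartheta})$ has argument in $[0,\vartheta]$. Integrating gives
\begin{equation}\label{eq:gain}
|z_{t+1}|\geq(1-b^1_t)|z_t|\,e^{\phi_t/\tan\vartheta}.
\end{equation}
In particular, $|z_t|\geq\delta_0$ throughout any round that starts with $|z|\geq\nu/2$.

\textit{Step 1: A round starting with $|z|\geq\nu/2$ ends with $|z|\geq\nu$.} If the argument advances by more than $1$, then $|z|$ at least doubles, by \eqref{eq:gain}. Suppose that it advances by at most $1$ and that the round ends with $|z|<\nu$. The constants in $O(\cdot)$ below depend only on $c$ and $H$. By \eqref{eq:gain}, $|z_t|=O(\nu)$ throughout the round.

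The two sensors receive input on arcs that are $\pi/3>1$ apart. Hence one of them, say $q$, receives none in this round, and $q^j_{t'}=\Pi^j(t,t')q^j_t$ for every agent $j$. The directions $e^{\im\vartheta}\hat z_t$ lie in an arc of length $1$. Projecting \eqref{eq:ideal} on its midpoint gives, for $t\leq t'$ in the round,
\begin{equation}\label{eq:pump}
\tfrac12\Pi^j(t,t')\sum\nolimits_{l=t}^{t'-1}b^j_lg_l\leq|z^j_t|+|z^j_{t'}|.
\end{equation}
With $j=1$, this shows $\sum b^1_lg_l=O(\nu)$ over the round. Each block has $\sum b^1_l\geq1/2$. So for small $\nu$, the first block contains a calm time $t_a$ and the third contains a calm time $t_b$.

At calm times, $|q^j_t/q^1_t-1|\leq2\nu$. Thus $\Lambda^j_t:=\log(q^j_t/q^1_t)$ is defined on $[t_a,t_b]$, is $O(\nu)$ at calm times, and has increments $u^1_t-u^j_t$. In particular $\Pi^j(t_a,t_b)\geq\pi_0/2$ for small $\nu$. Also $|z^j|=O(\nu)$ at $t_a$ and $t_b$, since $\delta\leq\nu$. By \eqref{eq:pump}, each agent's step sizes at the non-calm times of $[t_a,t_b)$ sum to $O(\nu)$. Moving forward from any $t$ to the next calm time, we conclude that
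\begin{equation}\label{eq:Lambda}
\Lambda^j_t=O(\nu)\quad\text{for all }t\in[t_a,t_b]\text{ and all }j.
\end{equation}
Hence $\sum_J(u^1_l-u^j_l)=O(\nu)$ for each subinterval $J$ of $[t_a,t_b)$, including single times. We have $b=u-F(u)$, where $F(u)=u-1+e^{-u}$ satisfies $0\leq F'(u)\leq u$. Therefore
\[
\Big|\sum_J(b^1_l-b^j_l)\Big|\leq O(\nu)+O(\nu)\sum_J(u^1_l+u^j_l)=O(\nu).
\]
For small $\nu$, the middle block has drift at most $\kappa$. This contradicts the hypothesis.

\textit{Step 2: After $K$ rounds, both sensors of agent $1$ are at least $2q_*$.} By Step 1, $|z_t|\geq\delta_0$ throughout. Since $\sin\phi_t=b^1_tg_t\sin\vartheta/|z_{t+1}|$,
\[
\tfrac12b^1_tg_t\sin\vartheta\leq\phi_t\leq b^1_tg_t/\delta_0.
\]
From $|1+P_te^{\im\vartheta}|\leq e^{P_t}$ we also get
\[
\delta_0\leq2^{1-K}\exp\Big(\frac{\sum_tb^1_tg_t}{(1-c)\delta_0}\Big).
\]
We can thus fix $K$, depending only on $c,\nu,\delta_0,\vartheta$, so that $\sum_t\phi_t\geq4\pi$. The argument then crosses the whole arc $[-1/2,1/2]$. As each $\phi_t\leq1/4$, the steps starting in this arc advance it by at least $1/2$ in total. They therefore have $\sum b^1_tg_t\geq\delta_0/2$. On this arc the $q_1$-component of $U$ is at least $1/2$, so $q^1_1$ ends at or above $\pi_0^K\delta_0/4=2q_*$. The opposite arc gives the same bound for $q^1_2$. We also see that $\mathrm{Re}\,z_t$ takes a value of at least $\delta_0/2$ and a value of at most $-\delta_0/2$.

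\textit{Step 3: Some time is not calm.} Suppose that all are calm. In a round where the argument advances by at most $1$, one sensor has no input, and \eqref{eq:Lambda} holds directly. This gives the contradiction of Step 1. So $|z|$ at least doubles in every round, which is impossible because $2^K\nu/2>2$.

\textit{Step 4: Errors.} Take a solution of \eqref{eq:reduced} with $\chi\leq1$, so that always $|z^1_t|\leq2$. Suppose that $x^1\in\Omega$ at the start of a group of $K$ rounds. Run \eqref{eq:ideal} from the same point, with $g_t=g(\bx_t)$ taken from the true solution. Let $E^i_t$ be the distance between the two versions of $x^i_t$, and let $M$ be a Lipschitz constant of $U$ as a function of $x^1$. Then
\[
E^i_{t+1}\leq(1-b^i_t)E^i_t+b^i_t(ME^1_t+\chi).
\]
Since $\sum b^1_t\leq3K(H+1)$, Gronwall's inequality bounds $E^1_t$ by a constant times $\chi$. The recursion then gives $E^i_t\leq M\max_lE^1_l+\chi$ for every $i$. Choose $\chi$ so that all $E^i_t\leq\delta/2$.

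The sequence $g_t$ now meets the requirement stated after \eqref{eq:ideal}, so Steps 1--3 apply. Since $\delta\leq\min\{\nu,q_*,\delta_0/8\}$, the true solution ends the group with $x^1\in\Omega$. Within the group, it has $g(\bx_t)=1$ at some time, and $\mathrm{Re}\,z^1_t$ rises above $\delta_0/4$ and falls below $-\delta_0/4$. Induction over the groups completes the proof. \hfill$\square$

\end{document}
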